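\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\yin}{y_{\mathrm{in}}}
\newcommand{\yout}{y_{\mathrm{out}}}

\title{Stabilization of Networks of Hyperbolic PDEs for All or Generic Couplings using a Boundary Rank Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

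\begin{document}
\maketitle

\begin{abstract}
Existing stabilization theorems for general underactuated networks of linear hyperbolic Partial Differential Equations (PDEs) assume a spectral condition that depends on the in-domain couplings. This paper determines how often stabilization actually fails. We consider boundary-controlled networks of one-dimensional subsystems, each having at least two components with distinct nonvanishing speeds, and we let the couplings range over all continuous functions with zero diagonal. An index $\kappa$ is computed from the boundary matrices by linear algebra. The network is stabilizable for every coupling if and only if $\kappa=\infty$. If $\kappa$ is finite, then for each decay rate below the optimal rate of the uncoupled network, the couplings for which that rate cannot be exceeded form a closed set of codimension exactly $\kappa$. In particular, a chain of any number of $2\times2$ systems, actuated at its first junction, can be stabilized at every rate for generic couplings, provided its forward transmission coefficients and its left-end reflection coefficient are nonzero.
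\end{abstract}

\textbf{Keywords.} Hyperbolic PDEs, Networks, Stabilization, Genericity, Structural Controllability

\section{Introduction}

Networks of hyperbolic balance laws model canals, pipelines, transmission lines and roads \cite{BC}. Actuators are usually available at only a few nodes. The layout of the network and the actuator positions are fixed by design, whereas the in-domain couplings come from a linearization and change with the operating point. It is therefore useful to know what the boundary structure alone says about stabilizability.

Chains actuated at one end can be stabilized by backstepping \cite{Aur}. An input at an interior node is harder to use. Two subsystems were treated in \cite{RAN}, and three by Braun, Auriol and Brivadis \cite{BAB1}. The main theorem of \cite{BAB1} gives exponential stabilization from the first junction under four hypotheses: the chain without in-domain couplings is exponentially stable, the forward transmission coefficients are nonzero, the reflection coefficient $q_{11}$ is nonzero, and two entire functions built from backstepping kernels have no common zero. The same authors then studied two inputs \cite{BAB2}, where they found one configuration that needs no spectral hypothesis, and integral difference equations \cite{BAB3}. The most general result we know is their theorem in \cite{BAB4}. It covers boundary and in-domain inputs, as well as networks with cycles, and it assumes that the uncoupled system is exponentially stable and that the Fattorini--Hautus condition holds on a half-plane. In these general results the spectral condition is a hypothesis, to be checked for each coupling.

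The present paper replaces that hypothesis by a finite computation on the boundary matrices. We allow any interconnection and any boundary inputs. Each subsystem must have at least two components, with distinct nonvanishing speeds, and the couplings range over the continuous matrix functions with zero diagonal. We define an index $\kappa\in\{0,1,\dots\}\cup\{\infty\}$ and prove the following (Theorem~\ref{main}). If $\kappa=\infty$, every coupling allows every decay rate. If $\kappa$ is finite, no coupling improves on the optimal decay rate of the uncoupled network, and the couplings that lower it form a set of codimension exactly $\kappa$. This gives necessary and sufficient conditions for stabilizability for all couplings, and for an open dense set of couplings. For the chain of \cite{BAB1}, now of arbitrary length, the two hypotheses on the coefficients alone give stabilization at every rate for all couplings outside countably many hypersurfaces (Theorem~\ref{chain}). Neither the stability hypothesis nor the spectral one is assumed. Exceptional couplings always exist for this chain, so the restriction to generic couplings cannot be removed.

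Several ideas come from earlier work. Asking for a property for generic, or for all, values of free parameters is the viewpoint of structural controllability \cite{Lin}. Our test for $\kappa=\infty$ is an analogue of zero forcing \cite{MZC}, and the word \emph{fort} is borrowed from that subject \cite{BFH}. We use transversality in the manner of Uhlenbeck's work on generic eigenfunctions \cite{Uhl}; see \cite{BL} for generic eigenfunctions on metric graphs. Coron and Nguyen \cite{CN} proved null controllability in a sharp time for generic couplings when one boundary is fully actuated. Frequency criteria for the controllability of uncoupled networks are in \cite{CFMS}. Our feedback design combines classical tools: comparison with the uncoupled system at high frequency \cite{NRL}, a corona theorem, as in \cite{BAB3}, and the placement of finitely many poles \cite{Tri,DFP}. We give it in full because we need the exact optimal rate. The contribution of the paper is the index and the codimension formula.

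Section~\ref{sec:pb} introduces the networks and the index. Section~\ref{sec:freq} identifies two obstructions to stabilization, and Section~\ref{sec:design} builds a feedback when both are absent. Section~\ref{sec:codim} measures the set of exceptional couplings and ends with the main results. Two auxiliary lemmas are proved in the appendices.

\section{Problem formulation}\label{sec:pb}

\subsection{System under consideration}

The network consists of $N$ subsystems with states $y_i(t,x)\in\R^{n_i}$, where $t\ge0$ and $x\in[0,1]$. Put $n=\sum_i n_i$ and $y=(y_1,\dots,y_N)$. We study
\begin{equation}\label{sys}
\partial_t y+\Lambda(x)\partial_x y=\Sigma(x)y,\qquad \yin(t)=K\yout(t)+BU(t).
\end{equation}
The matrices $K\in\R^{n\times n}$ and $B\in\R^{n\times m}$ are arbitrary. The speeds in $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ are real $C^1$ functions that do not vanish on $[0,1]$. With $P$ the diagonal projection on the components of positive speed and $Q=\Id-P$, the incoming and outgoing signals are
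\[
\yin(t)=Py(t,0)+Qy(t,1),\qquad \yout(t)=Py(t,1)+Qy(t,0).
\]
The coupling $\Sigma$ belongs to the separable Banach space
\[
\X=\{\diag(\Sigma_1,\dots,\Sigma_N):\ \Sigma_i\in C^0([0,1],\R^{n_i\times n_i})\text{ has zero diagonal}\},
\]
with the supremum norm. The zero diagonal is the usual normalization: diagonal terms are removed by rescaling the components, which modifies $K$ and $B$. Throughout, $\Lambda$, $K$ and $B$ are fixed and $\Sigma$ varies. The network with $\Sigma=0$ is called \emph{uncoupled}.

Our main example is the \emph{chain}. There $y_i=(u_i,v_i)$, where $u_i$ has positive speed and $v_i$ negative speed, and the boundary conditions without input are
\begin{equation}\label{chainbc}
\begin{aligned}
u_i(t,0)&=q_{ii}v_i(t,0)+q_{i,i-1}u_{i-1}(t,1),\\
v_i(t,1)&=\rho_{ii}u_i(t,1)+\rho_{i,i+1}v_{i+1}(t,0).
\end{aligned}
\end{equation}
Terms with an index $0$ or $N+1$ are absent. In \cite{BAB1}, $N=3$, the speeds are constant, and a scalar input is added to the equation for $v_1(t,1)$.

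For $y^0\in L^2(0,1)$ and $U\in L^2_{\mathrm{loc}}([0,\infty))$, system \eqref{sys} has a unique solution in $C^0([0,\infty),L^2)$, and
\begin{equation}\label{wp}
\sup_{0\le t\le1}\|y(t)\|_{L^2}+\|\yout\|_{L^2(0,1)}\le C\big(\|y^0\|_{L^2}+\|U\|_{L^2(0,1)}\big).
\end{equation}
This standard fact follows from the method of characteristics, $\Sigma$ being a bounded perturbation; see also \cite[Appendix A]{BC}.

\begin{defn}
A real number $\omega$ is an attainable rate if, for every $y^0\in L^2$, some input $U$ gives
\begin{equation}\label{cost}
\int_0^\infty e^{2\omega t}\big(\|y(t)\|_{L^2}^2+|U(t)|^2\big)\,dt<\infty.
\end{equation}
The optimal rate $\gamma(\Sigma)\in(-\infty,+\infty]$ is the supremum of the attainable rates, and $\gamma_0=\gamma(0)$. The network is stabilizable if $\gamma(\Sigma)>0$.
\end{defn}

The input in this definition is arbitrary, so upper bounds on $\gamma$ do not depend on a class of controllers. Positive results will use a feedback with finitely many delay lines $\eta=(\eta_1,\dots,\eta_L)$:
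\begin{equation}\label{ctrl}
\begin{gathered}
h_l\,\partial_t\eta_l+\partial_x\eta_l=0,\qquad \eta_l(t,x)\in\R^n,\quad h_l>0,\\
\begin{pmatrix}U(t)\\ \eta(t,0)\end{pmatrix}
=F\begin{pmatrix}\yout(t)\\ \eta(t,1)\end{pmatrix}
+\int_0^1G(x)\begin{pmatrix}y(t,x)\\ \eta(t,x)\end{pmatrix}dx.
\end{gathered}
\end{equation}
Here $F$ is a real matrix and $G$ is a real continuous kernel. The controller may depend on $\Sigma$. It \emph{achieves the rate} $\omega$ if the closed loop is well-posed in $L^2$ and its solutions satisfy \eqref{cost} and $\|(y,\eta)(t)\|_{L^2}\le Ce^{-\omega t}\|(y,\eta)(0)\|_{L^2}$.

\subsection{Structural assumption and boundary rank index}

The following assumption is in force throughout the paper. Every chain satisfies it.

\begin{assum}\label{ass}
Each $n_i$ is at least $2$. If $j\ne k$ are components of the same subsystem, then $\lambda_j(x)\ne\lambda_k(x)$ for all $x\in[0,1]$.
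\end{assum}

The boundary condition in \eqref{sys} can be written $M_0y(t,0)-M_1y(t,1)=BU(t)$, where
\begin{equation}\label{M}
M_0=P-KQ,\qquad M_1=KP-Q,\qquad\text{so that}\quad M_0P-M_1Q=\Id.
\end{equation}
The letter $w$ always denotes a row vector of length $n$, and $(wM_0)_i$, $(wM_1)_i$ denote the blocks belonging to subsystem $i$. For $I\subset\{1,\dots,N\}$, put $n_I=\sum_{i\in I}n_i$ and
\[
\begin{aligned}
W_I&=\{w\in\R^{1\times n}:\ wB=0,\ \ (wM_0)_i=(wM_1)_i=0\text{ for all }i\notin I\},\\
r(I)&=\rank\big(K_{I,I^c}\ \ B_I\big).
\end{aligned}
\]
Here $K_{I,I^c}$ and $B_I$ keep the rows of the subsystems in $I$, and $K_{I,I^c}$ keeps the columns of the other subsystems. Thus $r(I)$ is the number of independent signals that enter $I$ from outside. The blocks $(wM_0)_i$ and $(wM_1)_i$ both vanish exactly when the $i$-th blocks of $w$ and $wK$ both vanish. Hence
\begin{equation}\label{dimW}
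\dim W_I=n_I-r(I).
\end{equation}

\begin{defn}\label{def:index}
A nonempty set $I$ is a fort if none of the linear maps $w\mapsto(wM_0)_i$ and $w\mapsto(wM_1)_i$, for $i\in I$, vanishes identically on $W_I$. The boundary rank index is
\[
\kappa=\min\{r(I):\ I\text{ is a fort}\},
\]
with $\kappa=\infty$ if there is no fort.
\end{defn}

The index depends only on $K$, $B$, the partition into subsystems and the signs of the speeds. Its extreme values are easy to recognize. Call subsystem $i$ \emph{reachable} if there are subsystems $i_0,\dots,i_p=i$ such that the blocks $B_{i_0},K_{i_1,i_0},\dots,K_{i_p,i_{p-1}}$ are all nonzero.

\begin{prop}\label{prop:index}
\begin{enumerate}
\item Start from $I=\{1,\dots,N\}$ and, as long as possible, remove an element $i\in I$ for which $(wM_0)_i$ or $(wM_1)_i$ vanishes identically on $W_I$. Then $\kappa=\infty$ if and only if the process ends with the empty set. Otherwise $\kappa\le\rank B$.
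\item If every subsystem has speeds of both signs, then $\kappa\ge1$ if and only if every subsystem is reachable.
\end{enumerate}
\end{prop}

\begin{proof}
1. Since $W_J\subset W_I$ for $J\subset I$, no element of a fort is ever removed. The final set is a fort unless it is empty. Removing $i$ imposes at most $n_i$ new linear conditions on $W_I$, so $r(I)$ does not increase, by \eqref{dimW}. Its initial value is $\rank B$.

2. A nonempty set with $r(I)=0$ exists if and only if some subsystem is unreachable. For such a set, $W_I$ consists of all rows supported on $I$. Since $wM_0P=wP$ and $wM_1Q=-wQ$, the set $I$ is a fort.
\end{proof}

\section{Frequency-Domain Representation}\label{sec:freq}

\subsection{Transfer matrices}

For $s\in\CC$, let $\Phi(x)=\Phi(x;s,\Sigma)$ solve
\[
\Phi'=\Phi\,\Lambda^{-1}(s\,\Id-\Sigma),\qquad\Phi(0)=\Id,
\]
and define
\[
T(s,\Sigma)=\Phi(1;s,\Sigma),\qquad \Delta(s,\Sigma)=M_0T(s,\Sigma)-M_1.
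\]
The transfer matrix $T=\diag(T_1,\dots,T_N)$ is block diagonal and invertible. By the Peano--Baker series, $\Phi$ and $\Phi^{-1}$ are analytic functions of $(s,\Sigma)$ with values in $C^1([0,1])$.

Put $\Theta(x)=\int_0^x\Lambda^{-1}$, $\tau_j=|\Theta_{jj}(1)|$ and $E(s)=\diag(e^{-\tau_1s},\dots,e^{-\tau_ns})$. Then $T(s,0)=PE(s)^{-1}+QE(s)$, which gives
\begin{equation}\label{factor}
\Delta(s,0)=\big(\Id-KE(s)\big)\big(PE(s)^{-1}+Q\big).
\end{equation}
The first factor is the characteristic matrix of the difference equation satisfied by $\yin$ in the uncoupled network. The second factor and its inverse are bounded on every \emph{strip} $\{a\le\re s\le b\}$.

\begin{lem}\label{lem:hf}
Let $s$ range over a strip. On bounded subsets of $\X$, the matrices $\Phi(x)$ and $\Phi(x)^{-1}$ are bounded and $T$ is Lipschitz in $\Sigma$, uniformly in $s$ and $x$. For fixed $\Sigma$, we have $T(s,\Sigma)-T(s,0)\to0$ as $|\im s|\to\infty$, uniformly in $\re s$.
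\end{lem}

\begin{proof}
The matrix $\Psi=\Phi e^{-s\Theta}$ solves
\begin{equation}\label{psi}
\Psi'=\Psi C_s,\qquad\Psi(0)=\Id,\qquad C_s=-e^{s\Theta}\Lambda^{-1}\Sigma\,e^{-s\Theta}.
\end{equation}
On a strip, $\|C_s\|_\infty\le C\|\Sigma\|_\infty$, and Gronwall's lemma gives the first two claims. Let $D_s(x)=\int_0^xC_s$. A nonzero entry of $C_s$ carries the factor $e^{s(\Theta_{jj}-\Theta_{kk})}$, where $\Theta_{jj}-\Theta_{kk}$ has a nonvanishing derivative by Assumption~\ref{ass}. Take this function as integration variable. The Riemann--Lebesgue lemma, which is uniform on compact subsets of $L^1$, gives $\|D_s\|_\infty\to0$. Finally, an integration by parts gives
\[
\Psi(1)-\Id=\Psi(1)D_s(1)-\int_0^1\Psi C_sD_s\,dx\longrightarrow0.\qedhere
\]
\end{proof}

The generator of \eqref{sys} is $\mathcal A=-\Lambda\partial_x+\Sigma$, with domain $\{y\in H^1:M_0y(0)=M_1y(1)\}$. The equation $(s-\mathcal A)y=f$ is equivalent to
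\begin{equation}\label{res}
(\Phi y)'=\Phi\Lambda^{-1}f,\qquad \Delta(s,\Sigma)\,y(1)=M_0\int_0^1\Phi\Lambda^{-1}f\,dx.
\end{equation}
So $\mathcal A$ has compact resolvent, and its spectrum is the zero set of the entire function $\det\Delta(\cdot,\Sigma)$. This function is not identically zero, because $\mathcal A$ generates a semigroup.

For a row-valued function $z$, put $\ell_z(y)=\int_0^1z\Lambda^{-1}y\,dx$. The functional $\ell_z$ lies in the domain of the transpose of $\mathcal A$ exactly when $z\in H^1$ and $z(0)=wM_0$, $z(1)=wM_1$ for some row $w$. In that case, an integration by parts shows that the solutions of \eqref{sys} satisfy
\begin{equation}\label{weak}
\frac{d}{dt}\ell_z(y(t))=\int_0^1\big(z'+z\Lambda^{-1}\Sigma\big)y(t)\,dx+wBU(t).
\end{equation}

\subsection{Obstructions to stabilization}

We call $s\in\CC$ an \emph{uncontrollable mode} of $\Sigma$ if there is a complex row $w\ne0$ such that
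\begin{equation}\label{mode}
wB=0,\qquad wM_0T=wM_1,
\end{equation}
with $T=T(s,\Sigma)$. Then $z=wM_0\Phi$ is nonzero by \eqref{M}, and \eqref{weak} gives $\ell_z(y(t))=e^{st}\ell_z(y^0)$ for every input. These are the points at which the Fattorini--Hautus condition fails.

The second obstruction does not involve $\Sigma$. Let $\omega_0$ be the supremum of the real numbers $\omega$ such that
\begin{equation}\label{H}
\inf\big\{|w(\Id-KE(s))|+|wB|:\ \re s\ge-\omega,\ w\in\CC^{1\times n},\ |w|=1\big\}>0.
\end{equation}
For large $\re s$ we have $\|KE(s)\|\le1/2$. Hence, by \eqref{factor}, condition \eqref{H} holds if and only if $|w\Delta(s,0)|+|wB|$ has a positive lower bound, for $|w|=1$, on each strip $\{-\omega\le\re s\le b\}$.

\begin{prop}\label{prop:nec}
If $\omega$ is an attainable rate for $\Sigma$, then $\omega\le\omega_0$, and $\Sigma$ has no uncontrollable mode with $\re s>-\omega$.
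\end{prop}

\begin{proof}
The pairs $(y^0,U)$ satisfying \eqref{cost} form a Hilbert space, the squared norm being $\|y^0\|^2$ plus the integral in \eqref{cost}. The projection on $y^0$ is onto. By the open mapping theorem, $U$ can be chosen so that the integral is at most $C\|y^0\|^2$. This extends to complex $y^0$ by linearity.

Fix a strip $\{a\le\re s\le b\}$ with $a>-\omega$. The constants below are uniform on it, by Lemma~\ref{lem:hf}. Given $w$, set
\[
\varepsilon=w\Delta(s,\Sigma)\,T(s,\Sigma)^{-1},\qquad z(x)=(wM_0-x\varepsilon)\Phi(x).
\]
Then $z(0)=wM_0$ and $z(1)=wM_1$, so \eqref{weak} reads
\[
\frac{d}{dt}\ell_z(y)=s\,\ell_z(y)-\varepsilon\int_0^1\Phi y\,dx+wBU.
\]
Multiply by $e^{-st}$ and integrate over $(0,\infty)$. Since $|e^{-st}|\le e^{\omega t}e^{-(a+\omega)t}$, the function $e^{-st}\ell_z(y(t))$ belongs to $W^{1,1}(0,\infty)$ and tends to zero. The Cauchy--Schwarz inequality gives $|\ell_z(y^0)|\le C(|\varepsilon|+|wB|)\|y^0\|$ for all $y^0$. Hence $\|z\|_{L^2}\le C(|\varepsilon|+|wB|)$. The same type of bound follows for $wM_0=z(x)\Phi(x)^{-1}+x\varepsilon$, then for $wM_1=(wM_0-\varepsilon)T$, and then for $w$ by \eqref{M}. Therefore
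\begin{equation}\label{unif}
|w|\le C\big(|w\Delta(s,\Sigma)|+|wB|\big)\qquad\text{for }a\le\re s\le b.
\end{equation}
This excludes uncontrollable modes with $\re s>-\omega$.

Dirichlet's approximation theorem provides real numbers $t_k\to+\infty$ such that $e^{\mathrm{i}t_k\tau_j}\to1$ for all $j$. By Lemma~\ref{lem:hf}, $\Delta(s+\mathrm{i}t_k,\Sigma)\to\Delta(s,0)$. So \eqref{unif} also holds with $\Sigma$ replaced by $0$. As $b$ is arbitrary, $-a\le\omega_0$. Letting $a$ decrease to $-\omega$ ends the proof.
\end{proof}

\section{Design of a State-Feedback Controller}\label{sec:design}

We now show that there is no other obstruction. We rely on two known results. An \emph{exponential polynomial} is a finite sum $\sum_lc_le^{-h_ls}$ with $h_l\ge0$.

\begin{lem}[Corona theorem for almost periodic functions \cite{AS,Bot}]\label{lem:corona}
Let $AP^+$ be the uniform closure of the exponential polynomials on $\{\re s\ge0\}$. If $f_1,\dots,f_p\in AP^+$ and $\inf_{\re s\ge0}\sum_j|f_j(s)|>0$, then $\sum_jf_jg_j=1$ for some $g_1,\dots,g_p\in AP^+$.
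\end{lem}

By translation, the same holds on every half-plane $\{\re s\ge-\omega\}$.

\begin{lem}[Gearhart--Pr\"uss theorem \cite{Pru}]\label{lem:GP}
Consider a strongly continuous semigroup on a Hilbert space. If the resolvent of its generator exists and is bounded on $\{\re s\ge-\omega\}$, then the semigroup has norm at most $Ce^{-\omega't}$ for some $\omega'>\omega$.
\end{lem}

\begin{prop}\label{prop:rate}
We have $\gamma_0=\omega_0$ and, for every $\Sigma\in\X$,
\begin{equation}\label{rate}
\gamma(\Sigma)=\min\big(\gamma_0,\ \inf\{-\re s:\ s\text{ is an uncontrollable mode of }\Sigma\}\big).
\end{equation}
Every rate $\omega<\gamma(\Sigma)$ is achieved by a controller \eqref{ctrl}. For $\omega<\gamma_0$, the set $\mathcal E_\omega=\{\Sigma\in\X:\gamma(\Sigma)\le\omega\}$ is closed, and it consists of the couplings that have an uncontrollable mode with $\re s\ge-\omega$.
\end{prop}

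\begin{proof}
Let $\omega<\omega_0$, and suppose that $\Sigma$ has no uncontrollable mode in $\mathbb H=\{\re s\ge-\omega\}$. Steps 1 and 2 construct a controller achieving the rate $\omega$.

\emph{Step 1: the difference equation.} Let $H(s)=(\Id-KE(s),\,-B)$. By \eqref{H} and the Cauchy--Binet formula, the $n\times n$ minors $f_j$ of $H$ satisfy $\sum_j|f_j|^2=\det(HH^*)\ge c>0$ on $\mathbb H$. Padding adjugate matrices with zero rows gives matrices $R_j$ of exponential polynomials with $HR_j=f_j\Id$. Lemma~\ref{lem:corona} then yields a right inverse $\sum_jg_jR_j$ of $H$. Approximating it uniformly, we obtain a matrix $R$ of exponential polynomials such that
\[
\|(HR-\Id)KE\|\le1/2\quad\text{on }\mathbb H.
\]
Replacing $R(s)$ by $\frac12\big(R(s)+\overline{R(\bar s)}\big)$ keeps this bound and makes the coefficients real. Write
\[
RKE=\begin{pmatrix}X\\Y\end{pmatrix}=\sum_{l=1}^L\begin{pmatrix}X_l\\Y_l\end{pmatrix}e^{-h_ls},\qquad h_l>0,
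\]
where $X$ has $n$ rows and $Y$ has $m$ rows. The matrix
\begin{equation}\label{bez}
(\Id-KE)(\Id+X)-BY=\Id+(HR-\Id)KE
\end{equation}
has an inverse of norm at most $2$ on $\mathbb H$. Attach delay lines $\eta_l$ with delays $h_l$, introduce new inputs $V=(V_0,\dots,V_L)$, and set
\[
U=\sum_kY_k\eta_k(t,1)+V_0,\qquad
\eta_l(t,0)=K\yout+\sum_k(BY_k-X_k)\eta_k(t,1)+V_l.
\]
This defines the matrix $F$ in \eqref{ctrl}. The state $\tilde y=(y,\eta)$ solves a system of the form \eqref{sys}, with input $V$ and
\[
\tilde\Sigma=\diag(\Sigma,0),\qquad\tilde B=\diag(B,\Id),\qquad\tilde K=\diag(K,0)+\tilde BF.
\]
The added components carry no in-domain coupling, so \eqref{wp}, Lemma~\ref{lem:hf} and \eqref{factor}--\eqref{weak} remain valid for this system. A row annihilating $\tilde B$ has the form $(w,0)$ with $wB=0$, and then $(w,0)\tilde K=(wK,0)$. Hence the uncontrollable modes are unchanged.

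We claim that $(\Id-\tilde K\tilde E(s))^{-1}$ exists and is bounded on $\mathbb H$. Suppose $(\Id-\tilde K\tilde E)(a,b)=(f,g)$, and put $\xi=KEa+\sum_k(BY_k-X_k)e^{-h_ks}b_k$. The equations give, uniformly on $\mathbb H$,
\[
b_l=\xi+g_l,\qquad a=(\Id+X)\xi+O(|f|+|g|),\qquad(\Id-KE)a=BY\xi+O(|f|+|g|).
\]
By \eqref{bez}, $\xi=O(|f|+|g|)$. The same bound follows for $a$ and $b$, which proves the claim.

\emph{Step 2: the remaining eigenvalues.} Let $\tilde{\mathcal A}$ be the generator of the extended system, and let $b>-\omega$ exceed its growth bound. Its resolvent is bounded on $\{\re s\ge b\}$. By Step 1, \eqref{factor} and Lemma~\ref{lem:hf}, the matrix $\tilde\Delta(s,\tilde\Sigma)^{-1}$ is bounded for $-\omega\le\re s\le b$ and $|\im s|$ large. By \eqref{res}, the resolvent is therefore bounded on $\mathbb H$ outside a bounded set.

Consequently, $\tilde{\mathcal A}$ has finitely many eigenvalues in $\mathbb H$. Their Riesz projection $\Pi$ is real and has finite rank. By Lemma~\ref{lem:GP}, the semigroup restricted to $\ker\Pi$ has norm at most $Ce^{-\omega't}$ for some $\omega'>\omega$.

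Let $\ell_{z_1},\dots,\ell_{z_p}$ be a real basis of the range of the transpose of $\Pi$, and put $\zeta=(\ell_{z_k}(\tilde y))_{k\le p}$. By \eqref{weak}, $\dot\zeta=A_u\zeta+B_uV$ for some real matrices $A_u$ and $B_u$. A left eigenvector of $A_u$ annihilating $B_u$ would give an uncontrollable mode in $\mathbb H$. So $(A_u,B_u)$ is controllable, and we can choose a real matrix $F_u$ such that the eigenvalues of $A_u+B_uF_u$ have real part less than $-\omega'$. The feedback $V=F_u\zeta$ is the integral term in \eqref{ctrl}.

The closed loop has a unique solution, namely the solution driven by the input $V(t)=F_ue^{t(A_u+B_uF_u)}\zeta(0)$. Both $|V(t)|$ and $\|\Pi\tilde y(t)\|$ are at most $Ce^{-\omega't}\|\tilde y(0)\|$. By \eqref{wp}, on each interval $[k,k+1]$ the input contributes at most $C\|V\|_{L^2(k,k+1)}$ to $(\Id-\Pi)\tilde y$. Propagating these contributions by the semigroup on $\ker\Pi$ and summing gives
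\[
\|\tilde y(t)\|\le C(1+t)e^{-\omega't}\|\tilde y(0)\|.
\]
The trace estimate in \eqref{wp} gives the same bound for $\|U\|_{L^2(t,t+1)}$. Thus the rate $\omega$ is achieved.

\emph{Step 3: conclusion.} With Proposition~\ref{prop:nec}, this proves \eqref{rate} with $\omega_0$ in place of $\gamma_0$, as well as the assertion on controllers. By \eqref{factor} and \eqref{H}, an uncontrollable mode of $\Sigma=0$ satisfies $-\re s\ge\omega_0$. Hence $\gamma_0=\omega_0$.

Finally, let $\omega<\gamma_0$ and let $\Sigma^k\in\mathcal E_\omega$ converge to $\Sigma$. By \eqref{rate}, $\Sigma^k$ has an uncontrollable mode $s_k$ with $\re s_k\ge-\omega-1/k$ and a corresponding unit row $w^k$. The numbers $\re s_k$ are bounded above, because the growth bound of the semigroup is bounded above on bounded subsets of $\X$. If $|\im s_k|\to\infty$ along a subsequence, Lemma~\ref{lem:hf} gives $w^k\Delta(s_k,0)\to0$. This contradicts \eqref{H} at a rate between $\omega$ and $\omega_0$. So a subsequence of $(s_k,w^k)$ converges, and $\Sigma$ has an uncontrollable mode with $\re s\ge-\omega$. By \eqref{rate}, $\Sigma\in\mathcal E_\omega$. Applied to a constant sequence, the argument also gives the stated description of $\mathcal E_\omega$.
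\end{proof}

\begin{rem}
If $(\Id-KE)^{-1}$ is already bounded on $\mathbb H$, Step 1 can be skipped, and the feedback is simply $U(t)=\int_0^1G(x)y(t,x)\,dx$. In general the controller uses boundary values of the state, and we claim no robustness to input delays; see \cite{LRW} for the known obstruction.
\end{rem}

\section{Codimension of the Exceptional Couplings}\label{sec:codim}

By \eqref{rate}, it remains to measure the set of couplings that have an uncontrollable mode.

\begin{defn}
An analytic submanifold of codimension $k$ is the zero set of a real-analytic submersion from an open subset of $\X$ to $\R^k$. For $k=0$ it is an open set, and for $k=1$ we call it a hypersurface. A subset of $\X$ is $k$-thin if it is covered by countably many analytic submanifolds of codimension $k$.
\end{defn}

A $(k+1)$-thin set is $k$-thin. A $1$-thin set is meagre, so its complement is dense.

Forts enter through the following observation. Let $W_I^{\CC}$ be the complexification of $W_I^{\R}=W_I$. Call $w\in W_I^{\CC}$ \emph{full on $I$} if $(wM_0)_i\ne0$ and $(wM_1)_i\ne0$ for all $i\in I$. A real or complex vector space is not a finite union of proper subspaces. So a nonempty set $I$ is a fort if and only if some complex row is full on $I$, and in that case some real row is full on $I$.

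\begin{lem}\label{lem:supp}
Let $T$ be any invertible block diagonal complex matrix, and let $w\ne0$ satisfy \eqref{mode}. Then $I=\{i:(wM_0)_i\ne0\}$ is a fort, and $w$ is full on $I$.
\end{lem}

\begin{proof}
Since $(wM_1)_i=(wM_0)_iT_i$, these two blocks vanish together. By \eqref{M}, they cannot vanish for all $i$.
\end{proof}

\subsection{Dependence of the transfer matrices on the coupling}

For real $s$, let $\mathcal G_s$ be the set of real block diagonal matrices $T$ with $\det T_i=e^{s\tr\Theta_i(1)}$ for all $i$, where $\Theta_i$ is the $i$-th block of $\Theta$. By Liouville's formula, $T(s,\Sigma)\in\mathcal G_s$. There is no other constraint.

\begin{lem}\label{lem:real}
Let $s\in\R$ and $T\in\mathcal G_s$. Then $T=T(s,\Sigma)$ for some $\Sigma\in\X$ such that no off-diagonal entry of any block $\Sigma_i$ vanishes identically.
\end{lem}

\begin{proof}
For real $s$, the map $\Sigma\mapsto C_s$ in \eqref{psi} multiplies each entry by a real nonvanishing continuous function. We may therefore choose $C_s\in\X$ freely, one block at a time.

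The matrix $T_ie^{-s\Theta_i(1)}$ lies in $SL_{n_i}(\R)$. It is thus a finite product of matrices $\Id+c\,e_{jk}$, where $j\ne k$ and $e_{jk}$ is a matrix unit. Append the trivial product $(\Id+e_{jk})(\Id-e_{jk})$ for every pair $j\ne k$. Assign consecutive subintervals of $[0,1]$ to the factors. On the interval of a factor $\Id+c\,e_{jk}$, let the $i$-th block of $C_s$ be $\varphi\,e_{jk}$, where $\varphi$ is a continuous bump function of integral $c$. Across this interval, the $i$-th block of $\Psi$ is multiplied on the right by $\Id+c\,e_{jk}$. Hence $\Psi(1)=Te^{-s\Theta(1)}$.
\end{proof}

Put $\KK_s=\R$ if $s$ is real and $\KK_s=\CC$ otherwise. We call $\Sigma$ \emph{regular at $s$} if, for every $i$ and every nonzero row $a\in\KK_s^{1\times n_i}$, the differential of $\Sigma\mapsto aT_i(s,\Sigma)$ maps $\X$ onto $\KK_s^{1\times n_i}$. For nonreal $s$, this asks real perturbations to produce all complex directions.

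\begin{lem}\label{lem:reg}
If no off-diagonal entry of any block $\Sigma_i$ vanishes identically, then $\Sigma$ is regular at every real $s$. The set of couplings that fail to be regular at some $s\in\CC$ is $k$-thin for every $k$.
\end{lem}

\begin{proof}
Suppose that regularity fails for $s$, $i$ and $a$. We work in the $i$-th block and drop the index $i$. The differential of $T$ is
\[
\delta T=-\int_0^1\Phi\,\Lambda^{-1}\,\delta\Sigma\,\Phi^{-1}\,dx\ T.
\]
There is a nonzero column $c$ with entries in $\KK_s$ such that $\re(a\,\delta T\,c)=0$ for all $\delta\Sigma$. Put $R(x)=\Phi(x)^{-1}Tc\,a\,\Phi(x)$. This matrix has rank one for every $x$, and
\[
a\,\delta T\,c=-\int_0^1\sum_{j\ne l}\lambda_j^{-1}\,\delta\Sigma_{jl}\,R_{lj}\,dx.
\]
Hence $D=\re R$ is diagonal, say $D=\diag(d_j)$. Moreover $R'=[R,\Lambda^{-1}(s\,\Id-\Sigma)]$. Taking real parts,
\[
D'=-[D,\Lambda^{-1}\Sigma]-(\im s)\,[\im R,\Lambda^{-1}].
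\]
A commutator with a diagonal matrix has zero diagonal. So $D$ is constant, and the off-diagonal entries give
\begin{equation}\label{sing}
(d_j-d_l)\,\Sigma_{jl}=(\im s)\Big(1-\frac{\lambda_j}{\lambda_l}\Big)\im R_{jl}\qquad(j\ne l).
\end{equation}

If $s$ is real, then $R=D$ has rank one and size at least two. So $d_j\ne d_l$ for some $j\neq l$, and \eqref{sing} gives $\Sigma_{jl}\equiv0$. This proves the first assertion.

We claim that in all cases there are $j\ne l$ and a constant complex matrix $R_0$ such that
\begin{equation}\label{sing2}
\Sigma_{jl}-\Big(1-\frac{\lambda_j}{\lambda_l}\Big)\im\big(\Phi^{-1}R_0\Phi\big)_{jl}=0\quad\text{on }[0,1].
\end{equation}
If $d_j\ne d_l$ for some pair, take $R_0=(\im s)R(0)/(d_j-d_l)$. Otherwise $s$ is not real, and \eqref{sing} together with Assumption~\ref{ass} shows that $R$ is diagonal. Then $R'$ is diagonal and has zero diagonal, so $R$ is constant. Having rank one, $R$ is a nonzero multiple of some $e_{jj}$. The equation $[R,\Lambda^{-1}\Sigma]=0$ gives $\Sigma_{jl}\equiv0$ for $l\ne j$, and \eqref{sing2} holds with $R_0=0$.

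The left side of \eqref{sing2} is a real-analytic function of $(\Sigma,s,R_0)$ with values in $C^0([0,1],\R)$. Its differential in $\Sigma$ is the surjection $\delta\Sigma\mapsto\delta\Sigma_{jl}$ plus an operator that is bounded into $C^1$, hence compact into $C^0$. A surjection onto $C^0$ is not compact, so this differential has infinite rank. The parameters $(s,R_0)$ range over a finite-dimensional space, and there are finitely many choices of $(i,j,l)$. Lemma~\ref{lem:elim} in Appendix~\ref{app:elim} gives the second assertion.
\end{proof}

\subsection{The codimension formula}

\begin{prop}\label{prop:upper}
If $\kappa<\infty$, the set of couplings that have an uncontrollable mode is $\kappa$-thin.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:reg}, it suffices to consider couplings that are regular at every $s$. Let $s$ be an uncontrollable mode of such a coupling, and put $\KK=\KK_s$. The row $w$ in \eqref{mode} can be taken with entries in $\KK$ and with one entry, say the $j$-th, equal to $1$. By Lemma~\ref{lem:supp}, it is full on a fort $I$.

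Let $W_{I,j}^{\KK}$ be the affine space of rows in $W_I^{\KK}$ whose $j$-th entry is $1$. Then $(\Sigma,s,w)$ is a zero of the real-analytic map
\begin{equation}\label{Fmap}
\F:\X\times\KK\times W_{I,j}^{\KK}\to\KK^{n_I},\qquad
\F(\Sigma,s,w)=\big((wM_0)_iT_i(s,\Sigma)-(wM_1)_i\big)_{i\in I}.
\end{equation}
The blocks $\Sigma_i$ vary independently, and the rows $(wM_0)_i$, $i\in I$, are nonzero. By regularity, $D_\Sigma\F$ is onto at this zero. With $\nu=\dim_\R\KK$, its real rank is $\nu n_I$. By \eqref{dimW}, the parameters $(s,w)$ range over a space of real dimension $\nu(n_I-r(I))$.

Lemma~\ref{lem:elim} places $\Sigma$ in a $\nu r(I)$-thin set that depends only on $(I,j,\KK)$. There are finitely many such triples, and $\nu r(I)\ge\kappa$.
\end{proof}

\begin{prop}\label{prop:lower}
Let $\kappa<\infty$ and $a\in\R$. There is a nonempty analytic submanifold of codimension $\kappa$ all of whose points have a real uncontrollable mode $s>a$.
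\end{prop}

\begin{proof}
Fix a real number $s^*>a$. Lemma~\ref{lem:simple} in Appendix~\ref{app:dim} provides a fort $I$ with $r(I)=\kappa$, a real row $w^*$ full on $I$, and $T^*\in\mathcal G_{s^*}$, such that
\[
\{w\in W_I:\ wM_0T^*=wM_1\}=\R w^*.
\]
Normalize $w^*$ so that it lies in some $W^\R_{I,j}$, and let $\F$ be the map \eqref{Fmap} with $\KK=\R$. By Lemmas~\ref{lem:real} and~\ref{lem:reg}, $T^*=T(s^*,\Sigma^*)$ for a coupling $\Sigma^*$ that is regular at $s^*$.

Choose an open neighbourhood of $(\Sigma^*,s^*,w^*)$ on which $s>a$, the map $D_\Sigma\F$ is onto, and the left kernel of $\Delta(s,\Sigma)$ in $W_I$ has dimension at most one. The zero set $\mathcal M$ of $\F$ in this neighbourhood is a nonempty analytic Banach manifold. The projection $\mathcal M\to\X$ has at most countable fibres. Indeed, $s$ must be a zero of $\det\Delta(\cdot,\Sigma)$, and $(\Sigma,s)$ determines the normalized row $w$.

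Let $d$ be the minimum over $\mathcal M$ of $\dim\ker D_{(s,w)}\F$. It is attained on an open subset of $\mathcal M$, over which these kernels form an analytic vector bundle. Suppose $d\ge1$. A nonvanishing local section is then a vector field tangent to $\mathcal M$ whose $\X$-component is zero. Its integral curves are nonconstant and stay in a fibre of the projection. This is impossible, so $d=0$.

At some point of $\mathcal M$, the map $D_{(s,w)}\F:\R^{n_I-\kappa}\to\R^{n_I}$ is therefore injective. Split the components of $\F$ as $(\F_1,\F_2)\in\R^{n_I-\kappa}\times\R^\kappa$, with $D_{(s,w)}\F_1$ invertible at that point. The implicit function theorem solves $\F_1=0$ locally as $(s,w)=\psi(\Sigma)$. Put $f(\Sigma)=\F_2(\Sigma,\psi(\Sigma))$. On the kernel of $D_\Sigma\F_1$ we have $D\psi=0$, and hence $Df=D_\Sigma\F_2$. Since $D_\Sigma\F$ is onto, so is $Df$. The zero set of $f$ is the required submanifold.
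\end{proof}

These propositions give our main result.

\begin{thm}\label{main}
Consider the network \eqref{sys} under Assumption~\ref{ass}, and let $\kappa$ be its boundary rank index.
\begin{enumerate}
\item For every $\Sigma\in\X$ we have $\gamma(\Sigma)\le\gamma_0$, and every rate $\omega<\gamma(\Sigma)$ is achieved by a controller \eqref{ctrl}.
\item If $\kappa=\infty$, then $\gamma(\Sigma)=+\infty$ for every $\Sigma\in\X$.
\item If $\kappa<\infty$, then $\gamma(\Sigma)=\gamma_0$ outside a $\kappa$-thin set. For every real $\omega<\gamma_0$, the set $\mathcal E_\omega=\{\Sigma:\gamma(\Sigma)\le\omega\}$ is closed and has codimension exactly $\kappa$: it is $\kappa$-thin, and it contains a nonempty analytic submanifold of codimension $\kappa$.
\end{enumerate}
In particular, the network is stabilizable for every coupling if and only if $\kappa=\infty$. The stabilizable couplings form an open set, which is dense if and only if $\gamma_0>0$ and $\kappa\ge1$.
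\end{thm}

\begin{proof}
Item 1 is contained in Proposition~\ref{prop:rate}. Item 3 follows from Propositions~\ref{prop:rate}, \ref{prop:upper} and~\ref{prop:lower}, the last one with $a=-\omega$.

On a strip, $T(s,0)$ stays in a compact set of invertible diagonal matrices. By compactness and the reformulation given after \eqref{H},
\begin{equation}\label{inf}
\gamma_0=+\infty\quad\text{if \eqref{mode} forces $w=0$ for every invertible diagonal complex $T$.}
\end{equation}
If $\kappa=\infty$, Lemma~\ref{lem:supp} shows that \eqref{mode} forces $w=0$ for every invertible block diagonal $T$. So $\gamma_0=+\infty$, no coupling has an uncontrollable mode, and \eqref{rate} gives item 2.

If $\kappa<\infty$, Proposition~\ref{prop:lower} with $a=0$ gives couplings that are not stabilizable. Finally, the set of stabilizable couplings is empty if $\gamma_0\le0$, and it is the complement of $\mathcal E_0$ if $\gamma_0>0$. In the latter case, $\mathcal E_0$ is closed, has nonempty interior if $\kappa=0$, and is meagre if $\kappa\ge1$.
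\end{proof}

The index also tells how many parameters an operating point may have before a loss of rate can no longer be removed by a small perturbation.

\begin{cor}
Let $\omega<\gamma_0$ and let $d\ge0$ be an integer. The families $\Gamma\in C^0([-1,1]^d,\X)$ such that $\gamma(\Gamma(\theta))>\omega$ for all $\theta$ form an open set. This set is dense if and only if $d<\kappa$.
\end{cor}

\begin{proof}
Openness holds because $\mathcal E_\omega$ is closed and the cube is compact. The case $\kappa=\infty$ is immediate.

Let $d<\kappa<\infty$. Polynomial families are dense, so let $\Gamma$ be polynomial. Cover $\mathcal E_\omega$ by the zero sets of countably many analytic submersions $f$ with values in $\R^\kappa$, and apply Lemma~\ref{lem:elim} to the maps $(\Sigma,\theta)\mapsto f(\Sigma+\Gamma(\theta))$. The set of $\Sigma$ for which $\Sigma+\Gamma$ meets $\mathcal E_\omega$ is $1$-thin. Hence arbitrarily small translates of $\Gamma$ avoid $\mathcal E_\omega$.

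Let $d\ge\kappa$. Take a submersion $f$ to $\R^\kappa$ whose zero set is nonempty and contained in $\mathcal E_\omega$. A local section of $f$ gives a family with $f(\Gamma(\theta))=\varepsilon(\theta_1,\dots,\theta_\kappa)$ for some $\varepsilon>0$. Every nearby family meets $\{f=0\}$. For $\kappa\ge1$ this follows from the Poincar\'e--Miranda theorem, and for $\kappa=0$ the set $\{f=0\}$ is open.
\end{proof}

\subsection{Application to chains}

For the chain \eqref{chainbc}, write the $i$-th block of $w$ as $(\alpha_i,\beta_i)$. Then
\begin{equation}\label{blocks}
(wM_0)_i=\big(\alpha_i,\ -q_{ii}\alpha_i-\rho_{i-1,i}\beta_{i-1}\big),\qquad
(wM_1)_i=\big(\rho_{ii}\beta_i+q_{i+1,i}\alpha_{i+1},\ -\beta_i\big).
\end{equation}
We begin with the configuration of \cite{BAB1}.

\begin{thm}\label{chain}
Consider a chain of $N\ge2$ subsystems, with a scalar input added to the equation for $v_1(t,1)$. Assume that $q_{i+1,i}\ne0$ for $1\le i<N$. Then $\kappa=1$, and the following statements hold.
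\begin{enumerate}
\item If $q_{11}\ne0$, then for every $\Sigma$ outside a countable union of hypersurfaces, each decay rate is achieved by a controller \eqref{ctrl}. For every real $\omega$, the set $\{\Sigma:\gamma(\Sigma)>\omega\}$ is open and dense.
\item If the uncoupled chain is exponentially stable for $U\equiv0$, then the stabilizable couplings form an open dense set, even when $q_{11}=0$.
\item Fix any $\Sigma\in\X$ and all coefficients other than $q_{11}$. Then $\gamma(\Sigma)=+\infty$ for all but countably many values of $q_{11}$.
\item There is a nonempty hypersurface of couplings for which some initial state grows exponentially under every input.
\end{enumerate}
\end{thm}

\begin{proof}
Here $wB=\beta_1$. Take $\alpha_i=1$ for all $i$, $\beta_N=1$, and $\beta_i=0$ for $i<N$. By \eqref{blocks}, this row is full on $\{1,\dots,N\}$, which is therefore a fort with $r=1$. Every subsystem is reachable, so $\kappa=1$ by Proposition~\ref{prop:index}. Item 4 follows from Proposition~\ref{prop:lower} with $a=0$. Under the hypothesis of item 2 we have $\gamma_0>0$, and Theorem~\ref{main} applies.

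Now let $w\ne0$ satisfy \eqref{mode} for an invertible block diagonal $T$. If $(wM_0)_i=0$ for some $i<N$, then $(wM_1)_i=0$. By \eqref{blocks}, this gives $\beta_i=\alpha_{i+1}=0$, and so $(wM_0)_{i+1}=0$. Since $w\neq0$, it follows that $(wM_0)_1=\alpha_1(1,-q_{11})$ is nonzero. As $\beta_1=0$, the first block of \eqref{mode} reads $\alpha_1(1,-q_{11})T_1=(q_{21}\alpha_2,0)$. Hence
\begin{equation}\label{q11}
\alpha_2\ne0,\qquad (T_1)_{12}=q_{11}(T_1)_{22}.
\end{equation}

If $q_{11}\ne0$, the last equality is impossible for an invertible diagonal $T$. By \eqref{inf}, $\gamma_0=+\infty$, and item 1 follows from Theorem~\ref{main}.

For item 3, let $s$ be an uncontrollable mode. Because $\beta_1=0$, the blocks $2,\dots,N$ of \eqref{mode} involve only the row $(\alpha_i,\beta_i)_{i\ge2}$, which is nonzero by \eqref{q11}. They say that this row annihilates the matrix $\Delta$ of the chain formed by subsystems $2,\dots,N$ alone. So $s$ lies in the spectrum of that chain, a countable set independent of $q_{11}$. For each such $s$, the matrix $T_1(s,\Sigma)$ does not depend on $q_{11}$ and its second column is nonzero. Thus \eqref{q11} holds for at most one value of $q_{11}$. For every other nonzero $q_{11}$, formula \eqref{rate} gives $\gamma(\Sigma)=+\infty$.
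\end{proof}

When signals cross every junction in both directions, the index can be computed for every placement of the actuators.

\begin{cor}
Consider a chain with $q_{i+1,i}\,\rho_{i,i+1}\ne0$ for $1\le i<N$. Let $m\ge1$ scalar inputs be added, one each, to $m$ distinct equations in \eqref{chainbc}. If an input acts at an end of the chain, or if two inputs act at the same junction, then $\kappa=\infty$. In all other cases, $\kappa=m$.
\end{cor}

\begin{proof}
Group the entries of $w$ by nodes: $\alpha_1$ at the left end, $(\beta_i,\alpha_{i+1})$ at the $i$-th junction, and $\beta_N$ at the right end. By \eqref{blocks}, the block $(wM_0)_i$ vanishes exactly when the entries at the left node of subsystem $i$ vanish. The same holds for $(wM_1)_i$ and the right node. So a fort contains the neighbours of each of its elements, and only the whole chain can be a fort. It is one exactly when the condition $wB=0$ leaves a free entry at every node. In that case $r=\rank B=m$.
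\end{proof}

\section{Conclusion}

Under Assumption~\ref{ass}, two quantities that do not depend on the in-domain couplings govern the boundary stabilization of a hyperbolic network. The uncoupled network fixes the best possible decay rate $\gamma_0$, and the index $\kappa$ is the codimension of the set of couplings for which the optimal rate is smaller. For chains with two-way transmission, each input at a new junction raises this codimension by one, while a single input at an end, or two inputs at one junction, removes all exceptions. The genericity statements refer to the full space $\X$. They do not decide what happens inside a prescribed finite-dimensional class, such as constant couplings. That question and the case of in-domain actuation are not treated here.

\appendix

\section{Elimination of Parameters}\label{app:elim}

The following lemma is an analytic form of the usual transversality count.

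\begin{lem}\label{lem:elim}
Let $O\subset\X\times\R^p$ be open, let $\F$ be a real-analytic map from $O$ to a real Banach space, and let $k\ge0$ be an integer. Then the projection on $\X$ of the set
\[
Z=\{(\Sigma,t)\in O:\ \F(\Sigma,t)=0,\ \rank D_\Sigma\F(\Sigma,t)\ge k+p\}
\]
is $k$-thin. The rank may be infinite.
\end{lem}

\begin{proof}
The rank condition is open, so we may assume that it holds on $O$. Every subset of $\X\times\R^p$ is Lindel\"of, so local coverings suffice. We argue by induction on $p$.

Let $p=0$. At a point of $Z$, there are $k$ continuous linear functionals whose compositions with $\F$ have independent differentials. Near this point they define a submersion that vanishes on $Z$.

Let $p\ge1$ and write $t=(t',t_p)$. For $j\in\{1,2,\dots\}\cup\{\infty\}$, let $Z_j$ be the set of points of $Z$ at which $\F$ vanishes to order exactly $j$ in the variable $t_p$.

At a point of $Z_\infty$, the analytic function $\F(\Sigma,t',\cdot)$ vanishes near $t_p$, and hence at a rational number $q$. The induction hypothesis, applied to the countably many maps $\F(\cdot,\cdot,q)$, shows that the projection of $Z_\infty$ is $k$-thin.

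At a point of $Z_j$ with $j<\infty$, choose a continuous linear functional $\varphi$ such that $\varphi(\partial_{t_p}^j\F)\ne0$. By the analytic implicit function theorem, the equation $\varphi(\partial_{t_p}^{j-1}\F)=0$ is locally equivalent to $t_p=g(\Sigma,t')$, with $g$ analytic. All nearby points of $Z_j$ lie on this graph, so they give zeros of $\hat\F(\Sigma,t')=\F(\Sigma,t',g(\Sigma,t'))$. The operator $D_\Sigma\hat\F$ differs from $D_\Sigma\F$ by an operator of rank at most one. Its rank is therefore at least $k+p-1$, and the induction hypothesis applies.
\end{proof}

\section{A Dimension Count}\label{app:dim}

We use two standard facts on complex algebraic varieties. First, given an $a\times b$ matrix of regular functions on an irreducible variety, with $a\le b$, every irreducible component of the locus where its rank is less than $a$ has codimension at most $b-a+1$ \cite{EN}. Second, if a smooth irreducible variety defined over $\R$ has a real point, then its real points are Zariski dense. Indeed, near that point they form an open subset of $\R^d$ in a holomorphic chart with values in $\CC^d$.

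\begin{lem}\label{lem:simple}
Let $\kappa<\infty$ and $s\in\R$. There are a fort $I$ with $r(I)=\kappa$, a real row $w^*$ full on $I$, and $T^*\in\mathcal G_s$ such that $\{w\in W_I:wM_0T^*=wM_1\}=\R w^*$.
\end{lem}

\begin{proof}
Let $\mathcal G$ be the set of complex block diagonal matrices that satisfy the determinant conditions defining $\mathcal G_s$. It is a translate of $\prod_iSL_{n_i}(\CC)$ by a real matrix, so it is smooth and irreducible. Let $g$ be its dimension. Fix a fort $J$ with $r(J)=\kappa$, and put
\[
\mathcal N(T)=\{w\in W_J^{\CC}:wM_0T=wM_1\},\qquad
\mathcal V_d=\{T\in\mathcal G:\dim\mathcal N(T)\ge d\},
\]
\[
Z=\{(T,[w])\in\mathcal G\times\mathbb P(W_J^{\CC}):w\in\mathcal N(T)\}.
\]
The sets $\mathcal V_d$ are Zariski closed, and $Z$ projects onto $\mathcal V_1$. By Lemma~\ref{lem:supp}, $Z$ is the disjoint union, over the forts $I\subset J$, of the locally closed sets $Z_I$ on which $w$ is full on $I$.

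We first describe $Z_I$. The classes $[w]$ of rows full on $I$ form a nonempty Zariski open subset of $\mathbb P(W_I^{\CC})$. This set is connected and has dimension $n_I-r(I)-1$. Over it, $Z_I$ is defined by the equations $(wM_0)_iT_i=(wM_1)_i$, for $i\in I$.

Since $n_i\ge2$, the group $SL_{n_i}$ acts transitively on nonzero rows, both over $\CC$ and over $\R$. Over $\CC$ the orbit maps are submersions, and the stabilizers, isomorphic to $SL_{n_i-1}(\CC)\ltimes\CC^{n_i-1}$, are connected. Hence $Z_I$ is smooth, and its projection to $[w]$ is a surjective submersion with connected fibres of dimension $g-n_I$. So $Z_I$ is connected, hence irreducible, and
\[
\dim Z_I=g-r(I)-1.
\]
It is defined over $\R$, and it has real points by transitivity over $\R$.

The definition of $\kappa$ now gives $\dim Z=g-\kappa-1$. Over $\mathcal V_2$, the fibres of $Z\to\mathcal G$ have positive dimension, so
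\[
\dim\mathcal V_2\le g-\kappa-2.
\]
On the other hand, $\mathcal N(T)$ is the kernel of a linear map from $W_J^{\CC}$, of dimension $n_J-\kappa$, to $\CC^{n_J}$, because the blocks outside $J$ vanish. The set $\mathcal V_1$ is nonempty, so the determinantal bound gives
\[
\dim\mathcal V_1\ge g-\kappa-1.
\]
Therefore $\mathcal V_1$ is not covered by $\mathcal V_2$ and the images of the sets $Z_I$ with $r(I)>\kappa$. It follows that, for some fort $I\subset J$ with $r(I)=\kappa$, the Zariski open subset $\{(T,[w])\in Z_I:T\notin\mathcal V_2\}$ of $Z_I$ is nonempty. It contains a real point $(T^*,[w^*])$. Then $\mathcal N(T^*)=\CC w^*$, and the lemma follows because $W_I\subset W_J$.
\end{proof}

\end{document}
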